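# *When Is Deep Nonparametric Regression Tractable?* Near-Minimax Rates in Polynomial Time for Arbitrary Components and Almost All Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositions of low-dimensional smooth functions can be estimated at rates that do not depend on the input dimension. The estimators known to do so for general compositions rely on an oracle for a non-convex problem. We ask whether that oracle can be removed. Our targets are feedforward networks on an unknown graph of any depth, in which unit $v$ applies an unknown $\beta_v$-Hölder function to $t_v$ affine combinations of the input and of earlier units.

For $\beta_v\ge2$, input dimension $d\ge3\max_vt_v$, and a smooth design domain, we construct one polynomial-time estimator whose squared $L^2$ risk is $\mathcal O\big(\max_v(\log n/n)^{2\beta_v/(2\beta_v+t_v)}\big)$ for **every** choice of components and **almost every** choice of weights. The rate is minimax-optimal up to the logarithm.

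The guarantee is uniform in the sense of smoothed analysis: an adversary chooses the graph and all components, and then finitely many weights receive a small random perturbation. The same estimator learns almost every multilayer perceptron of constant width at least $d\geq 3$ whose unknown activations have non-vanishing derivative.

## 1 Introduction

Can an efficient algorithm realize the statistical benefit of compositional structure? We show that it can for every architecture with sufficiently small arities, outside a null set of weights.

We observe independent pairs
$$Y_i=f(X_i)+\xi_i,\qquad X_i\in[0,1]^d. \tag{1}$$
The target $f=f_{\theta,g}$ is computed by $m$ units:
$$w_v(x)=a_v+B_vx+\sum_{u<v}A_{vu}z_u(x),\qquad z_v(x)=g_v(w_v(x)),\qquad f(x)=\sum_{v=1}^mc_vz_v(x). \tag{2}$$
Here $a_v,A_{vu}\in\mathbb R^{t_v}$, $B_v\in\mathbb R^{t_v\times d}$ and $c_v\in\mathbb R$. Both the *weights* $\theta=(A,a,B,c)$ and the *components* $g_v:\mathbb R^{t_v}\to\mathbb R$ are unknown. Weights in $\{0,1\}$ give compositions on arbitrary directed acyclic graphs, as in [4, 15, 18]. Variables and intermediate values may be reused any number of times.

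### 1.1 The Computational Problem: Who Finds the Minimizer?

A general $\beta$-Hölder function has minimax squared error $n^{-2\beta/(2\beta+d)}$ [20]. For compositions of components with smoothness $\beta_v\ge1$, Schmidt-Hieber [18] showed that sparse ReLU networks attain
$$\max_v\,n^{-2\beta_v/(2\beta_v+t_v)} \tag{3}$$
up to logarithms. His theorem assumes that training comes close to the global minimum of the empirical risk. The related guarantees in [3, 4, 12, 15, 16] also rest on global optimization or on a search through very large model collections. As noted again in [25], this theory does not show that a training procedure can find the structure.

**The gap: infinitely many non-convex directions.** Exhaustive search handles the finitely many weights in polynomial time. A net of the components at the required accuracy, however, has $\exp(n^{\Omega(1)})$ elements. Local search has a different weakness. For $f(x)=\prod_{j\le d}g_j(x_j)$, all derivatives of $f$ with respect to $g$ of order less than $d$ vanish at $g=0$. The linearized model can therefore miss infinitely many directions that matter.

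#### 1.1.1 First Contribution: An Estimator Without an Oracle

We identify conditions on the level sets of the maps $w_v$ under which, locally, the linearized model misses only a bounded number of directions. The bound depends only on $m$ and the arities. We search those directions exhaustively and recover the others by a sequence of convex least-squares problems. Theorem 1 shows that this attains (3), up to a logarithm, over the whole design domain and in polynomial time.

### 1.2 How Common Are the Tractable Networks?

Conditions on level sets are useful only if they usually hold. Drawing the components at random would remove the worst-case character of the Hölder classes, so we leave the components to an adversary.

#### 1.2.1 Second Contribution: Arbitrary Components, Almost All Weights

Theorem 3 shows that the conditions hold for every $g$, every internal wiring $A$, and almost every $(a,B,c)$. Corollary 4 makes the risk bound uniform over the adversary's choices, which may depend on $n$. Theorem 5 treats ordinary multilayer perceptrons, where no connection skips a layer.

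### Organization of the Paper

Section 2 fixes the setting and the geometric conditions, and Section 3 describes the estimator. Sections 4 and 5 state the results. Section 6 discusses earlier work, and Section 7 concludes. All proofs are in Section 8.

## 2 Preliminaries

### 2.1 Notation and Terminology

The $\beta$-Hölder norm of a function is the maximum of the sup norms of its derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. The Jacobian of $w$ is $Dw$. A ball or cube is *rational* if its centre and radius are rational.

We write $\|\cdot\|$ for the norm of $L^2(\mathbb P_X)$ and $\|F\|_E=\|F1_E\|$. The letter $C$ denotes constants that depend only on the quantities fixed in Setting 2.1. The letter $K$ denotes constants that may also depend on a reference network. Neither depends on $n$.

### 2.2 Networks and Training Samples

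**Setting 2.1.** Fix integers $m\ge2$, $R\ge1$ and $t_1,\dots,t_m\ge1$, and reals $\beta_1,\dots,\beta_m\ge2$. Let $t=\max_vt_v$ and fix $d\ge3t$.

1. **Design.** The set $\mathcal X\subset[0,1]^d$ is the closure of a nonempty open set with $C^2$ boundary. The law $\mathbb P_X$ is supported on $\mathcal X$, with density between $1/R$ and $R$.
2. **Noise.** The noise is independent of the design, and $\mathbb Ee^{\lambda\xi}\le e^{R^2\lambda^2/2}$ for all real $\lambda$.
3. **Target.** All weights lie in $[-R,R]$, and $g_v$ has $\beta_v$-Hölder norm at most $R$ on $\mathbb R^{t_v}$.

We observe three independent samples from (1), each of size $n\ge2$, and put
$$\phi_n=\max_v\Big(\frac{\log n}{n}\Big)^{2\beta_v/(2\beta_v+t_v)} .$$

A *network* is a pair $(\theta,g)$ as in item 3. Networks converge when their weights converge and their components converge in $C^1$ on compact sets. By the Arzelà–Ascoli theorem, the space of networks is compact and metrizable.

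The *sensitivity* of the output to unit $v$ is defined by backpropagation:
$$p_v=c_v+\sum_{u>v}p_u\,\langle\nabla g_u(w_u),A_{uv}\rangle. \tag{4}$$
The linearization of $g\mapsto f_{\theta,g}$ is
$$\mathcal Lh=\sum_vp_v\cdot(h_v\circ w_v).$$
Since $\beta_v\ge2$, the maps $Dw_v$ and $p_v$ are bounded and $C$-Lipschitz. They depend continuously on the network, uniformly on compact sets.

### 2.3 The Geometry of Level Sets

An interior point of $\mathcal X$ is *transversal* if $(Dw_u,Dw_v)$ has rank $t_u+t_v$ there for all $u\ne v$. It is *regular* if, in addition, no $p_v$ vanishes there.

An interior point is *$v$-critical* if $Dw_v$ is not onto there. A boundary point is $v$-critical if the restriction of $Dw_v$ to the tangent space of $\partial\mathcal X$ is not onto.

A *$v$-patch* is a nonempty, relatively open subset of a level set of $w_v$ whose points are interior and not $v$-critical. It is a $C^1$ manifold of dimension $d-t_v$.

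**Definition 2.2 (Nondegenerate network).** A network is *nondegenerate* if:

- **(G1)** the regular points are dense in $\mathcal X$;
- **(G2)** for each $v$, every $v$-patch contains a transversal point;
- **(G3)** for each $v$, every $v$-patch contains a point where $p_v\ne0$;
- **(G4)** no point of $\mathcal X$ is critical for two different units.

The definition allows critical points, tangencies and zeros of the sensitivities. Small perturbations cannot in general remove these.

## 3 The Algorithm

The estimator is given $d,m,R$ and the pairs $(t_v,\beta_v)$. It is not given the graph. Step 1 produces a list of networks. Near each point of $\mathcal X$, some member of the list has all but one of its components accurate. Step 2 fits the remaining component and joins the local estimates.

### 3.1 Step 1 - Recover Components by Linearized Least Squares

**Splines.** Let $\rho_v=1/\lceil\phi_n^{-1/(2\beta_v)}\rceil$ and $T_v=[-M,M]^{t_v}$. For unit $v$, use the tensor-product cardinal B-splines of degree $\lceil\beta_v\rceil$ and mesh $\rho_v$ whose supports meet $T_v$. Let $\mathcal S$ be the set of $m$-tuples of such splines whose coefficient differences of order $i$ are at most $C_0\rho_v^i$ in absolute value, for $i=0,1,2$.

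We take an integer $C_0\ge R$ large enough in terms of $R,t_v,\beta_v$, and then an integer $M>R(1+d+mC_0)$. For inputs in $[0,1]^d$, every pre-activation considered below then lies in the interior of $T_v$. Standard spline theory [8] gives two facts.

- **(S1)** The set $\mathcal S$ is a bounded rational polytope in $\mathbb R^J$, with $J\le C\sum_v\rho_v^{-t_v}\le Cn\phi_n/\log n$. On $T_v$, its members and their gradients are bounded by $C$ and are $C$-Lipschitz.
- **(S2)** For every network $(\theta,g)$ there is $g^\circ\in\mathcal S$ with $\sup_{T_v}|g_v^\circ-g_v|\le C\sqrt{\phi_n}$ for all $v$.

For (S1), differentiating a spline takes differences of its coefficients. For (S2), use a translation-invariant local quasi-interpolant. Its coefficient differences are bounded by the corresponding differences of $g_v$.

**Templates.** A *moment* is a functional $h\mapsto\int_Vh_v(s)s^\alpha\,ds$, where $V\subset T_v$ is a rational cube and $|\alpha|<m$. A *template* consists of:

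- a finite union $E$ of rational balls;
- a vector $\Lambda$ of at most $m^{t+3}$ moments;
- finitely many *anchor constraints* $h_v(s)\in I$, with $s\in T_v$ rational and $I$ a closed rational interval.

We fix an efficient binary encoding of templates. Any given template has length at most $\log_2n$ once $n$ is large.

For weights $\vartheta$ and components $h$, the Gauss–Newton model at $h$ is the affine map
$$\Gamma_{\vartheta,h}[h']=f_{\vartheta,h}+\sum_vp_v^{\vartheta,h}\cdot(h'_v-h_v)\circ w_v^{\vartheta,h}.$$

**Algorithm 1: Build a list of networks.** Start the list with the zero network. Loop over all templates of length at most $\log_2n$, all weights $\hat\theta$ with entries in $[-R,R]\cap n^{-1}\mathbb Z$, and all vectors $y$ of the same length as $\Lambda$ with entries in $[-n,n]\cap n^{-1}\mathbb Z$.

1. Let $\mathcal P$ be the set of $h\in\mathcal S$ that satisfy the anchor constraints and $|\Lambda h-y|_\infty\le1/n$. If $\mathcal P$ is empty, move to the next choice. Otherwise pick $h^0\in\mathcal P$.
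2. For $0\le k<\lceil\log_2n\rceil$, let $h^{k+1}$ minimize, to within $1/n$ over $h'\in\mathcal P$, the first-sample loss
$$\frac1n\sum_{i:\,X_i\in E}\big(Y_i-\Gamma_{\hat\theta,h^k}[h'](X_i)\big)^2 .$$
3. Add $\hat\theta$, together with the last iterate, to the list.

### 3.2 Step 2 - Refit One Component and Join the Pieces

Partition $T_v$ into cells of side $\rho_v$. A *table* for unit $v$ assigns to each cell a polynomial of degree less than $\beta_v$, clipped to $[-R,R]$. The coefficients of the polynomial, taken about the centre of the cell, lie in $[-R,R]\cap n^{-1}\mathbb Z$.

Let $\mathcal F$ consist of the functions obtained from a listed network by replacing one component with a table. Let $\mathcal F_j$ consist of the functions that agree with some member of $\mathcal F$ on each dyadic cube of side $2^{-j}$.

**Algorithm 2: Refit and select.** For $0\le j\le\log_2n$, let $\hat f_j$ minimize the squared loss on the second sample over $\mathcal F_j$. Return the $\hat f_j$ with the smallest loss on the third sample, and call it $\hat f$.

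Although $\mathcal F_j$ is exponentially large, this minimization can be done exactly. The loss separates over dyadic cubes. Within a cube, fix the listed network and the unit $v$. Its pre-activation does not depend on its own table, so each observation falls in a known cell. The prediction at that observation depends only on the polynomial of that cell. The loss therefore separates over cells, and each cell has $n^{\mathcal O(1)}$ options.

## 4 Result 1: Guaranteed Recovery in Polynomial Time

### 4.1 The Main Recovery Result

**Theorem 1 (Recovery without an optimization oracle).** *In Setting 2.1, the estimator $\hat f$ is computed in $n^{\mathcal O(1)}$ arithmetic operations, with an exponent depending only on $d,m$ and the pairs $(t_v,\beta_v)$. Every nondegenerate network has a neighbourhood $\mathcal U$ and a constant $K$ such that*
$$\sup_{(\theta,g)\in\mathcal U}\mathbb E\|\hat f-f_{\theta,g}\|^2\le K\phi_n\qquad\text{for all }n\ge2 .$$

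*Proof.* See Section 8.3.

The exponent of the rate cannot be improved, even locally and with unlimited computation.

**Proposition 2 (Local lower bound).** *Let the noise be standard Gaussian. Let $\mathcal U$ be any neighbourhood of a nondegenerate network whose components have Hölder norms strictly below $R$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde f}\sup_{(\theta,g)\in\mathcal U}\mathbb E\|\tilde f-f_{\theta,g}\|^2\ge c\max_vn^{-2\beta_v/(2\beta_v+t_v)} .$$

*Proof.* See Section 8.3.

### 4.2 Discussion

**No identifiability is assumed.** Components may be constant, linear or equal to one another, and $\mathcal L$ may have a kernel. The exhaustive search covers the parameters that the linearization cannot determine.

**One polynomial serves all instances.** Poor conditioning increases $K$ but leaves the running time unchanged. This is why we estimate locally: each point of $\mathcal X$ needs at most $m^{t+3}$ moments, however small the relevant balls are.

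## 5 Result 2: Almost All Weights Are Tractable

### 5.1 Arbitrary Graphs

**Theorem 3 (Nondegeneracy for arbitrary components).** *In Setting 2.1, fix any components $g$ and any internal weights $A$. For Lebesgue-almost every $(a,B,c)$, the network is nondegenerate.*

**Corollary 4 (Smoothed minimax guarantee).** *Fix $0<\sigma\le R/2$ and $\eta>0$. Let $\theta^\sigma$ be obtained from $\theta$ by adding independent uniform variables on $[-\sigma,\sigma]$ to the entries of $(a,B,c)$. There is a constant $C_{\sigma,\eta}$ such that, for every network $(\theta,g)$ with weights in $[-R/2,R/2]$,*
$$\mathbb P_{\theta^\sigma}\Big(\mathbb E\big[\|\hat f-f_{\theta^\sigma,g}\|^2\,\big|\,\theta^\sigma\big]\le C_{\sigma,\eta}\,\phi_n\ \text{ for all }n\ge2\Big)\ge1-\eta .$$
*The data are generated by the perturbed network. The estimator knows neither $\sigma$ nor the perturbation.*

*Proofs.* See Section 8.4.

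The perturbation changes the target by $\mathcal O(\sigma)$ in $C^1([0,1]^d)$. It does not affect the components or their arities, but it adds weak connections from the input and to the output.

### 5.2 Multilayer Perceptrons

For layered networks with monotone activations, those extra connections are unnecessary. Consider
$$z^0=x,\qquad w^\ell=a^\ell+A^\ell z^{\ell-1}\in\mathbb R^W,\qquad z^\ell_i=g_{\ell,i}(w^\ell_i),\qquad f=\langle c,z^L\rangle. \tag{5}$$
This is the special case of (2) with $m=LW$ and $t=1$. Each neuron has its own unknown activation.

**Theorem 5 (Perceptrons with unknown activations).** *In Setting 2.1, let $W\ge d\ge3$ and $L\ge1$. Fix any activations whose derivatives never vanish. For almost every choice of the weights in (5), the network is nondegenerate. In particular, if all activations have smoothness $\beta\ge2$, then $\hat f$ has risk $\mathcal O\big((\log n/n)^{2\beta/(2\beta+1)}\big)$.*

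*Proof.* See Section 8.4.

## 6 Relation to Earlier Guarantees

**Rates from global optimization.** Dimension-free rates for nested models were obtained by Horowitz and Mammen [12] and by Baraud and Birgé [3]. Neural-network estimators are analysed in [4, 15, 16, 18]. These results hold for all members of their classes and allow less smoothness than we do, but they give no polynomial-time procedure. Gaussian process regression, a natural tractable alternative, is polynomially suboptimal for compositions [9].

**Tractable special structures.** Additive models [21] are linear in their components. Projection pursuit [6] and multi-index models [13] become linear once finitely many directions are fixed. In (2), by contrast, unknown functions are applied to other unknown functions. Gradient descent has been analysed for Hölder functions and interaction models [14] and for hierarchical polynomials [24]. The closest architecture is the densely connected teacher of Allen-Zhu and Li [1]. It has a known quadratic activation and successively smaller contributions from deeper layers. The works [1, 24] seek efficiency in $d$, whereas we fix $d$ and seek the nonparametric exponent.

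**Smoothed analysis.** The framework is due to Spielman and Teng [19]. It has been applied to two-layer networks with a known activation; see, for example, [2]. Our proof of Theorem 3 uses covering arguments of the kind found in the theory of prevalence [17].

**Sums of functions of fewer variables.** Lemma 6 builds on three classical ideas. Vitushkin and Henkin [23] proved closed-range theorems for planar superpositions with fixed $C^1$ inner functions. Breiman and Friedman [5] used compactness of conditional expectations to analyse additive fits. That a vanishing sum of ridge functions has polynomial summands appears in [7]. We need a version that is uniform in the inner maps and has an explicit codimension. Lemma 9 plays the role of the tangential cone condition from nonlinear inverse problems [11].

## 7 Conclusion

For arbitrary components and almost all weights, the compositional minimax exponent is attainable in polynomial time, at any depth and with any reuse of variables.

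The result has limits. We make no claim on the exceptional set of weights, which contains many exactly sparse compositions. The degree of the polynomial is large, and the risk constants come from compactness and are not explicit. We also do not treat smoothness below two, arities above $d/3$, or design domains with corners.

## 8 Proofs

### 8.1 Stability of the Linearization

Let $\Omega$ be the open unit ball of $\mathbb R^d$. In Lemma 6, $L^2$ refers to Lebesgue measure.

**Lemma 6 (Nearly linear inner maps).** *Let $\ell_v:\mathbb R^d\to\mathbb R^{t_v}$, $v\le m$, be linear maps such that $(\ell_u,\ell_v)$ is onto whenever $u\neq v$. Let $V_v\subset\ell_v(\Omega)$ be closed cubes with nonempty interior. There is $\epsilon>0$ such that, if $\|w_v-\ell_v\|_{C^1(2\Omega)}\le\epsilon$ for all $v$, then all continuous $h_v$ satisfy*
$$\epsilon\sum_v\|h_v\circ w_v\|_{L^2(\Omega)}\le\Big\|\sum_vh_v\circ w_v\Big\|_{L^2(\Omega)}+\sum_v\sum_{|\alpha|<m}\Big|\int_{V_v}h_v(s)s^\alpha ds\Big| .$$

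*Proof.* Suppose not. Then there are $w_v^k\to\ell_v$ in $C^1$ and functions $H_v^k=h_v^k\circ w_v^k$ with $\sum_v\|H_v^k\|_{L^2(\Omega)}^2=1$, for which the right side tends to zero.

Complete $\ell_v$, or $(\ell_u,\ell_v)$, to a linear coordinate system. Replacing these linear maps by the corresponding $w^k$ gives, for large $k$, diffeomorphisms on $2\Omega$ that converge in $C^1$. A change of variables now shows the following.

$(\ast)$ For $\chi\in C_c(\Omega)$, the images of $\chi\,dx$ under $w_v^k$ and under $(w_u^k,w_v^k)$ have continuous densities. These converge uniformly to the densities for the linear maps. For large $k$, their supports lie in fixed compact subsets of $\ell_v(\Omega)$ and $\ell_u(\Omega)\times\ell_v(\Omega)$, respectively.

*The weak limits vanish.* Given a compact subset of $\ell_v(\Omega)$, we can choose $0\le\chi\le1$ whose limiting density is positive on it. Hence $h_v^k$ is bounded in $L^2_{\rm loc}(\ell_v(\Omega))$. Pass to a subsequence with local weak limits $h_v$. By $(\ast)$, we have $\sum_vh_v\circ\ell_v=0$ on $\Omega$ in the sense of distributions.

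Fix $v$ and arbitrary directions $\eta_u\in\mathbb R^{t_v}$ for $u\ne v$. Since $(\ell_u,\ell_v)$ is onto, there is $\zeta_u\in\ker\ell_u$ with $\ell_v\zeta_u=\eta_u$. The operator $\prod_{u\ne v}\partial_{\zeta_u}$ annihilates every summand except the $v$th. Thus all derivatives of $h_v$ of order $m-1$ vanish on the convex set $\ell_v(\Omega)$, and $h_v$ is a polynomial of degree less than $m$. Its moments on $V_v$ vanish, so $h_v=0$.

*Interior cross terms vanish.* Let $u\ne v$ and $\chi\in C_c(\Omega)$. By $(\ast)$,
$$\int\chi H_u^kH_v^k=\iint h_u^k(s)\,h_v^k(s')\,\gamma_k(s,s')\,ds\,ds',$$
where $\gamma_k\to\gamma$ uniformly, with supports in a fixed compact set. The integral operator with kernel $\gamma$ is compact, and $h_v^k\rightharpoonup0$ locally. The integral therefore tends to zero.

*Boundary cross terms are small.* Let $S_\delta=\{1-\delta<|x|<1\}$ and $y\in\partial\Omega$. The row spaces of $\ell_u$ and $\ell_v$ meet only at zero, so $y$ lies outside one of them, say that of $\ell_u$. Then $x\mapsto(\ell_ux,|x|)$ is a submersion at $y$. Near $y$, the maps $(w_u^k,|\cdot|)$ therefore extend to charts that converge in $C^1$ and cover a fixed coordinate box.

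In these coordinates $H_u^k$ does not depend on the radial variable. Comparing $S_\delta$ with the inner half of the box gives
$$\int_{N\cap S_\delta}|H_u^k|^2=\mathcal O(\delta)$$
on a fixed neighbourhood $N$ of $y$, uniformly in large $k$. Cover $\partial\Omega$ by finitely many such neighbourhoods. The Cauchy–Schwarz inequality gives $\int_{S_\delta}|H_u^kH_v^k|=\mathcal O(\sqrt\delta)$.

Together, the last two steps show that $\int_\Omega H_u^kH_v^k\to0$ for $u\ne v$. Hence $\|\sum_vH_v^k\|_{L^2(\Omega)}^2\to1$, a contradiction. ∎

**Lemma 7 (Stability near a regular point).** *Let $y$ be a regular point of a network. There are a rational open ball $E\ni y$ in the interior of $\mathcal X$, a vector $\Lambda$ of at most $m^{t+1}$ moments, and a constant $K$ such that*
$$\sum_v\|h_v\circ w_v\|_E\le K\big(\|\mathcal Lh\|_E+|\Lambda h|\big) \tag{6}$$
*for all continuous $h$ and all sufficiently close networks.*

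*Proof.* Put $\ell_v=Dw_v(y)$, $s_v=w_v(y)$ and $\bar p_v=p_v(y)\ne0$. Take small rational cubes $V_v$ about the origin, and let $\epsilon$ be given by Lemma 6. For a small rational $r$, on $2\Omega$ we have
$$\big\|r^{-1}\big(w_v(y+r\,\cdot)-s_v\big)-\ell_v\big\|_{C^1}\le\epsilon/2,\qquad|p_v(y+r\,\cdot)-\bar p_v|\le\epsilon|\bar p_v|/4 .$$
Keep $r$, $\ell_v$ and $\bar p_v$ fixed. Both bounds persist, with their right sides doubled, if we replace $y$ and $s_v$ by close rational points and the network by any sufficiently close one.

Apply Lemma 6 to the functions $\bar p_vh_v(s_v+r\,\cdot)$. Replacing $\bar p_v$ by $p_v$ in the sum costs at most half of the left side, which we absorb. The rescaled moments are linear combinations of the moments on $s_v+rV_v$, and there are at most $m^t$ of these for each $v$. Finally, $\mathbb P_X$ is comparable to Lebesgue measure on $\mathcal X$. ∎

We next move this control along level sets, so that it reaches every point of $\mathcal X$.

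**Proposition 8 (Control of all but one component).** *Fix a nondegenerate network and $x\in\mathcal X$. There are a unit $v_x$, an open neighbourhood $U$ of $x$, a finite union $E\subset\mathcal X$ of rational balls, a vector $\Lambda$ of at most $m^{t+3}$ moments, and a constant $K$ with the following property. For all continuous $h$ and all sufficiently close networks, (6) holds and*
$$\sum_{v\ne v_x}\|h_v\circ w_v\|_U\le K\sum_v\|h_v\circ w_v\|_E. \tag{7}$$

*Proof.* We use a comparison principle. Suppose $w$ is a $C^1$ submersion at $y$ and at $y'$, that $w(y)=w(y')$, and that $N'$ is a neighbourhood of $y'$. Then there is a neighbourhood $N$ of $y$ such that
$$\int_N|h\circ\tilde w|^2\le K\int_{N'}|h\circ\tilde w|^2 \tag{8}$$
for all $h$ and all $\tilde w$ sufficiently close to $w$ in $C^1$. Indeed, by the inverse function theorem, the image under $\tilde w$ of Lebesgue measure on $N'$ dominates a multiple of Lebesgue measure on a fixed ball about $w(y)$. For small $N$, the image of Lebesgue measure on $N$ is supported in that ball and has bounded density.

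By (G4), choose $v_x$ so that $x$ is not $v$-critical for any $v\ne v_x$. Fix such a $v$. The level set of $w_v$ through $x$ contains a $v$-patch. When $x\in\partial\mathcal X$, this holds because the level set is transversal to the boundary and so enters the interior.

By (G3) and then (G2), we may shrink the patch until $p_v\neq0$ on it and all its points are transversal. For each $u\ne v$, the restriction of $w_u$ to this patch is a submersion, hence an open map.

Let $O_u$ be the image under $w_u$ of the set of regular points. It is open, and by (G1) it is dense in $w_u(\mathcal X)$. We can therefore shrink the patch once for each $u\ne v$ so that $w_u$ maps it into $O_u$. This yields a point $y_v$ and regular points $y_{vu}$ with
$$w_v(y_v)=w_v(x),\qquad p_v(y_v)\ne0,\qquad w_u(y_{vu})=w_u(y_v)\quad(u\ne v).$$

Lemma 7 provides a ball $E_{vu}\ni y_{vu}$ and its moments. Choose a small rational ball $E_v\ni y_v$ in the interior of $\mathcal X$ on which $|p_v|$ is bounded below. By (8), we may also require
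$$\|h_u\circ w_u\|_{E_v}\le K\|h_u\circ w_u\|_{E_{vu}}\qquad(u\ne v).$$
The definition of $\mathcal L$ gives
$$\|h_v\circ w_v\|_{E_v}\le K\Big(\|\mathcal Lh\|_{E_v}+\sum_{u\ne v}\|h_u\circ w_u\|_{E_v}\Big).$$

Let $E$ be the union of all the balls $E_v$ and $E_{vu}$. Let $\Lambda$ collect the moments from the fewer than $m^2$ applications of Lemma 7. Summing the inequalities proves (6). Applying (8) to $x$ and $y_v$, for each $v\neq v_x$, gives $U$ and (7). Each of these finitely many inequalities holds uniformly for close networks. ∎

### 8.2 Convergence of Step 1

Let $(\theta,g)$ be the true network, with associated $w_v$, $p_v$, $\mathcal L$ and $f$. Define
$$e_h(x)=\sum_v|(h_v-g_v)(w_v(x))| .$$

**Lemma 9 (Pointwise linearization).** *Let each of $h,h'$ belong to $\mathcal S$ or be the components of a network. Suppose both are within $\kappa\le1$ of $g$ in $C^1(T_v)$ for every $v$. For weights $\hat\theta$ in $[-R,R]$, we have on $[0,1]^d$*
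$$|f_{\theta,h}-f-\mathcal L(h-g)|\le C\kappa e_h, \tag{9}$$
$$|\Gamma_{\hat\theta,h}[h']-f-\mathcal L(h'-g)|\le C\kappa(e_h+e_{h'})+C|\hat\theta-\theta|. \tag{10}$$

*Proof.* Let $\Delta w_v$ and $\Delta z_v$ be the changes caused by replacing $g$ with $h$. Then
$$\Delta z_v=h_v(w_v+\Delta w_v)-h_v(w_v)+(h_v-g_v)(w_v),\qquad\Delta w_v=\sum_{u<v}A_{vu}\Delta z_u .$$
By induction, $|\Delta w_v|+|\Delta z_v|\le Ce_h\le C\kappa$. On the segment from $w_v$ to $w_v+\Delta w_v$, the gradient of $h_v$ is within $C\kappa$ of $\nabla g_v(w_v)$. Therefore
$$\Delta z_v-\langle\nabla g_v(w_v),\Delta w_v\rangle=(h_v-g_v)(w_v)+\mathcal O(\kappa e_h).$$
Multiply by $p_v$ and sum over $v$. By (4), the left side becomes $\sum_vc_v\Delta z_v$. This proves (9).

All gradients are Lipschitz, so $\Gamma_{\vartheta,h}[h']$ is $C$-Lipschitz in $\vartheta$. It thus suffices to prove (10) for $\hat\theta=\theta$. Recursion (4) gives $|p_v^{\theta,h}-p_v|\le C\kappa$. Since $h'_v-h_v$ is $C\kappa$-Lipschitz,
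$$(h'_v-h_v)(w_v+\Delta w_v)=(h'_v-h_v)(w_v)+\mathcal O(\kappa e_h).$$
Also $|(h'_v-h_v)(w_v)|\le e_h+e_{h'}$. Hence
$$\Gamma_{\theta,h}[h']-f_{\theta,h}=\mathcal L(h'-h)+\mathcal O\big(\kappa(e_h+e_{h'})\big).$$
Combining this with (9) proves (10). ∎

We also use a standard least-squares bound.

**Lemma 10.** *Let $\mathcal G$ be a deterministic class of functions bounded by $C$, with a $1/n$-net of size $N$ in sup norm. Let $\hat{\mathcal R}$ be the mean squared loss on $n$ observations. With probability at least $1-2/n$, all $F,F'\in\mathcal G$ with $\hat{\mathcal R}(F)\le\hat{\mathcal R}(F')+1/n$ satisfy*
$$\|F-f\|^2\le3\|F'-f\|^2+C\log(nN)/n .$$

*Proof.* Put $\Delta=F-f$. The excess loss $Z=\Delta(X)^2-2\xi\Delta(X)$ has mean $\|\Delta\|^2$, and $\mathbb E|Z|^k\le k!\,C^k\|\Delta\|^2$ for $k\ge2$. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
$$\big|\hat{\mathcal R}(F)-\hat{\mathcal R}(f)-\|F-f\|^2\big|\le\tfrac12\|F-f\|^2+C\log(nN)/n$$
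on the net. With probability at least $1-1/n$ we also have $\max_i|\xi_i|\le C\sqrt{\log n}$. The inequality then extends to all of $\mathcal G$, with a larger $C$. Apply it to $F$ and $F'$. ∎

**Proposition 11 (The list contains a locally accurate network).** *Fix a nondegenerate network and $x\in\mathcal X$, and take $U$ and $v_x$ from Proposition 8. There are $K$ and $n_0$ such that the following holds for all sufficiently close true networks $(\theta,g)$ and all $n\geq n_0$. With probability at least $1-2/n$, Algorithm 1 lists a pair $(\hat\theta,\hat g)$ with*
$$|\hat\theta-\theta|\le C/n,\qquad\sum_{v\ne v_x}\|(\hat g_v-g_v)\circ w_v\|_U\le K\sqrt{\phi_n}.$$

*Proof.* Take $E$ and $\Lambda$ from Proposition 8, and let $K_0$ be the constant in (6). We choose $\kappa\le1$ below, depending only on $K_0$ and the setting.

Place anchor constraints on a fine rational grid in each $T_v$. Use short intervals whose interiors contain the values of the reference components. Any two $C$-Lipschitz functions satisfying these constraints are uniformly close. If their gradients are also $C$-Lipschitz, they are close in $C^1$, by the interpolation inequality $\|\nabla h\|_\infty\le C\|h\|_\infty^{1/2}$ for their difference $h$. We choose the grid and the intervals so that this $C^1$ distance is at most $\kappa$.

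This defines a template independent of $n$. For close networks and large $n$, Algorithm 1 examines it, and both $g$ and its approximant $g^\circ$ from (S2) satisfy the anchor constraints.

Consider the run in which $\hat\theta$ is nearest to $\theta$ and $y$ is nearest to $\Lambda g^\circ$. This choice does not depend on the data. We have $g^\circ\in\mathcal P$. Every $h\in\mathcal P$ is within $\kappa$ of $g$ in $C^1$ and satisfies $|\Lambda(h-g)|\le C\sqrt{\phi_n}$.

Apply Lemma 10 to the class
$$\{1_E\,\Gamma_{\hat\theta,h}[h']+1_{E^c}f:\ h,h'\in\mathcal S\}.$$
Its members are $Cn$-Lipschitz functions of $2J$ bounded coefficients, so $\log N\le CJ\log n\le Cn\phi_n$. Work on the event of that lemma, and put $\varepsilon_k=\|e_{h^k}\|_E$. Comparing $h^{k+1}$ with $g^\circ$ and using (10) gives
$$\|\Gamma_{\hat\theta,h^k}[h^{k+1}]-f\|_E\le\sqrt3\,\|\Gamma_{\hat\theta,h^k}[g^\circ]-f\|_E+C\sqrt{\phi_n}\le C\kappa\varepsilon_k+C\sqrt{\phi_n}.$$
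A second use of (10) gives
$$\|\mathcal L(h^{k+1}-g)\|_E\le C\kappa(\varepsilon_k+\varepsilon_{k+1})+C\sqrt{\phi_n}.$$
By (6),
$$\varepsilon_{k+1}\le CK_0\kappa(\varepsilon_k+\varepsilon_{k+1})+CK_0\sqrt{\phi_n}.$$

The constant $C$ does not depend on the template, so we may choose $\kappa$ with $CK_0\kappa\le1/3$. Then $\varepsilon_{k+1}\le\varepsilon_k/2+K\sqrt{\phi_n}$. Since $\varepsilon_0\le C$, the last iterate has error at most $C/n+2K\sqrt{\phi_n}$. Inequality (7) completes the proof. ∎

### 8.3 Proofs of the Recovery Results

*Proof of Theorem 1.* **Running time.** There are $\mathcal O(n)$ templates and polynomially many choices of $\hat\theta$ and $y$. Each run solves $\mathcal O(\log n)$ convex quadratic programs over a bounded rational polytope. After rounding the least-squares data, each is solved to accuracy $1/n$ in polynomial time [10]. Section 3.2 shows that Algorithm 2 also takes polynomial time. All exponents depend only on the stated quantities.

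**Risk.** Cover $\mathcal X$ by finitely many neighbourhoods $U$ from Proposition 8. Choose $j_0$ so that each dyadic cube of side $2^{-j_0}$ meeting $\mathcal X$ lies in one of them. Let $\mathcal U$ be the intersection of the corresponding neighbourhoods of the reference network. For a true network in $\mathcal U$ and large $n$, the conclusion of Proposition 11 holds for the whole cover with probability at least $1-K/n$.

Fix $U$ and its listed pair $(\hat\theta,\hat g)$. Taylor's theorem gives a table $q$ with $\sup_{T_{v_x}}|q-g_{v_x}|\le C\sqrt{\phi_n}$. Let $F\in\mathcal F$ be obtained by substituting $q$ for $\hat g_{v_x}$, and write $\hat w_v,\hat z_v$ for its internal values.

For $v\ne v_x$, the Lipschitz bound on $\hat g_v$ gives
$$|\hat z_v-z_v|\le C|\hat w_v-w_v|+|(\hat g_v-g_v)(w_v)|.$$
For $v=v_x$, the Lipschitz bound on $g_v$ gives $|\hat z_v-z_v|\le C|\hat w_v-w_v|+C\sqrt{\phi_n}$. By induction over the units,
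$$|F-f|\le C\sum_{v\ne v_x}|(\hat g_v-g_v)\circ w_v|+C\sqrt{\phi_n}.$$
Thus $\|F-f\|_U^2\le K\phi_n$. Joining these functions shows that some member of $\mathcal F_{j_0}$ has squared error at most $K\phi_n$.

Conditionally on the first sample, $\mathcal F_{j_0}$ is deterministic, and $\log|\mathcal F_{j_0}|\le C2^{j_0d}n\phi_n$. Lemma 10 on the second sample gives $\|\hat f_{j_0}-f\|^2\le K\phi_n$. Lemma 10 on the third sample gives the same bound for $\hat f$, with a larger $K$.

The total failure probability is at most $K/n$, and $\hat f$ is always bounded by $C$. Taking expectations proves the claim for large $n$. Enlarging $K$ covers the remaining $n$. ∎

*Proof of Proposition 2.* Fix $v$ and a regular point $y$. Choose a small neighbourhood of $y$ on which $|p_v|$ is bounded below. Under $w_v$, the restriction of $\mathbb P_X$ to this neighbourhood has an image that dominates a multiple of Lebesgue measure on some cube $V$.

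Let $\rho=n^{-1/(2\beta_v+t_v)}$. Place of order $\rho^{-t_v}$ disjoint smooth bumps in $V$, each of width $\rho$ and height $\epsilon\rho^{\beta_v}$, and add subsets of them to $g_v$. For small $\epsilon$ and large $n$, all the resulting networks lie in $\mathcal U$. They share the same $w_v$.

The Varshamov–Gilbert bound selects $\exp(c\rho^{-t_v})$ subsets that pairwise differ in a fixed fraction of the bumps. Apply (9) with either member of a pair as the true network and with $\kappa\to0$. It shows that the targets are separated by at least $c\epsilon\rho^{\beta_v}$ in $L^2(\mathbb P_X)$ and by at most $C\epsilon\rho^{\beta_v}$ in sup norm. Their Kullback–Leibler divergences are therefore at most $C\epsilon^2n\rho^{2\beta_v}=C\epsilon^2\rho^{-t_v}$. For small $\epsilon$, Fano's inequality [22, Chapter 2] gives a lower bound of order $\rho^{2\beta_v}$. Take the maximum over $v$. ∎

### 8.4 Proofs of the Nondegeneracy Results

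We use the following estimate. Within a bounded set of $k\times k'$ matrices, where $k\le k'$, those within $\epsilon$ of a matrix of rank less than $k$ have volume
$$\mathcal O(\epsilon^{k'-k+1}). \tag{11}$$
Indeed, some row of such a matrix lies within $\mathcal O(\epsilon)$ of the span of the others.

*Proof of Theorem 3.* Draw $(a,B,c)$ uniformly from its box. For fixed $x$, the matrix $Dw_v(x)$ equals $B_v$ plus a term determined by $(a_u,B_u)_{u<v}$. By successive conditioning, $(Dw_v(x))_{v\le m}$ has a bounded joint density and bounded support, uniformly in $x$.

*(G1).* A fixed interior point is almost surely transversal. Since $p_v(x)-c_v$ does not depend on $c_v$, it is almost surely regular. Apply this to a countable dense set.

*(G2).* Let $N$ be the set of interior points that are not transversal. Cover $[0,1]^d$ by $\mathcal O(\epsilon^{-d})$ cubes of side $\epsilon$. The Jacobians are Lipschitz, so by (11) a given cube meets $N$ with probability $\mathcal O(\epsilon^{d-2t+1})$. If $N_\epsilon$ counts these cubes, then
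$$\mathbb E[\epsilon^{d-t}N_\epsilon]=\mathcal O(\epsilon^{d-3t+1})\longrightarrow0 .$$
By Fatou's lemma, $N$ almost surely has zero $(d-t)$-dimensional Hausdorff measure. A patch has dimension at least $d-t$, so it cannot be contained in $N$.

*(G4).* Fix $u\ne v$. By (11) and the joint density bound, an $\epsilon$-cube contains an interior point critical for both units with probability $\mathcal O(\epsilon^{2(d-t+1)})$. The union bound is $\mathcal O(\epsilon^{d-2t+2})$.

The boundary has an $\epsilon$-net of size $\mathcal O(\epsilon^{1-d})$, and its tangent spaces vary in a Lipschitz way. Applying (11) with $k'=d-1$ gives the union bound $\mathcal O(\epsilon^{1-d+2(d-t)})$. Both bounds tend to zero.

*(G3).* For $v=m$ we have $p_m=c_m\ne0$ almost surely. Let $v<m$.

We first check that failure of (G3) for $v$ is a measurable event. Fix $k$ and a rational open ball whose closure lies in the interior of $\mathcal X$. Consider the event that all singular values of $Dw_v$ are at least $1/k$ on the ball, and that $p_v$ vanishes within the ball on a level set meeting the concentric closed ball of half the radius. This event is closed, by compactness and the implicit function theorem. Failure is the countable union of these events.

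By (4), we can write
$$p_v(x)=c_v+q\big(w_{v+1}(x),\dots,w_m(x)\big),$$
where the continuous function $q$ on $T=\prod_{u>v}T_u$ depends only on $g$, $A$ and $(c_u)_{u>v}$. The distribution function of $q$ under Lebesgue measure is monotone, hence differentiable almost everywhere. So, for almost every $c$,
$$\operatorname{Leb}\{s\in T:|c_v+q(s)|\le\epsilon\}=\mathcal O(\epsilon)\qquad(\epsilon\to0). \tag{12}$$

Condition on such a $c$ and on $(a_u,B_u)_{u\le v}$. This fixes $w_v$. Cover its non-critical interior points by countably many Lipschitz $C^1$ charts $\psi(s,y)$, defined on boxes, with $w_v(\psi(s,y))=s$.

A patch has dimension at least $t$, so each of its nonempty open subsets contains $t+1$ affinely independent points. Hence, if $p_v$ vanishes on a patch, there are a chart, rational $y_0,\dots,y_t$, and a closed rational box $S$ such that:

- the points $x_i(s)=\psi(s,y_i)$ are affinely independent for every $s\in S$;
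- for some $s\in S$, we have $p_v(x_i(s))=0$ for all $i$.

There are countably many such choices. Fix one.

For each $s\in S$, the linear map $(a_u,B_u)\mapsto(a_u+B_ux_i(s))_{i=0}^t$ is onto, with smallest singular value bounded below uniformly in $s$. By successive conditioning on $u=v+1,\dots,m$, the array $(w_u(x_i(s)))_{u>v,\,i\le t}$ has a bounded density on $T^{t+1}$. Thus (12) gives
$$\mathbb P\big(|p_v(x_i(s))|\le\epsilon\text{ for all }i\big)=\mathcal O(\epsilon^{t+1}).$$

The maps $s\mapsto p_v(x_i(s))$ are Lipschitz, uniformly in the remaining weights. A common zero therefore forces this event at some point of a fixed net of $S$ with $\mathcal O(\epsilon^{-t})$ elements. The probability of a common zero is $\mathcal O(\epsilon)$ for arbitrarily small $\epsilon$, so it is zero. ∎

*Proof of Corollary 4.* Let $\mathcal N_k$ be the set of networks that have a neighbourhood on which the risk is at most $k\phi_n$ for all $n\ge2$. These sets are open and increasing. By Theorem 1, their union contains every nondegenerate network.

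Put $\pi_k(\theta,g)=\mathbb P\big((\theta^\sigma,g)\in\mathcal N_k\big)$. By Fatou's lemma, $\pi_k$ is lower semicontinuous. By Theorem 3, it increases pointwise to $1$. The increasing open sets $\{\pi_k>1-\eta\}$ thus cover the compact set of networks with weights in $[-R/2,R/2]$. One of them covers that set alone, and its index serves as $C_{\sigma,\eta}$. ∎

*Proof of Theorem 5.* Draw the weights in (5) uniformly. Almost surely every $A^\ell$ has full column rank. The activations are strictly monotone with nonzero derivative, so each map $x\mapsto z^\ell(x)$ is then an injective immersion.

Restrict to the event that all singular values of all the $A^\ell$ are at least $1/k$. These events exhaust the probability space up to a null set. On such an event, the singular values of $Dz^\ell$ are bounded below on $[0,1]^d$.

The gradient of a pre-activation in layer $\ell$ is the corresponding row of $A^\ell$ multiplied by $Dz^{\ell-1}(x)$. Given the earlier layers, these rows are independent and uniform. So the joint law of all the gradients at $x$, restricted to our event, has bounded density. Conditions (G2) and (G4), and transversality at a fixed point, now follow as in Theorem 3.

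The sensitivities satisfy
$$p^L=c,\qquad p^\ell=(A^{\ell+1})^{\top}\operatorname{diag}\big(g'_{\ell+1,i}(w_i^{\ell+1})\big)\,p^{\ell+1}.$$
At a fixed point, $p^\ell$ is therefore the image of $c$ under an invertible matrix that does not depend on $c$. Its coordinates are almost surely nonzero. This proves (G1), and also (G3) for the last layer.

Now let $v$ belong to a layer $\ell<L$, and let $\alpha$ be the column of $A^{\ell+1}$ that multiplies $z_v$. Then $p_v=\langle\alpha,G(w^{\ell+1})\rangle$, where $G$ is the gradient of the output with respect to $w^{\ell+1}$. The function $G$ depends only on $c$ and the weights of layers beyond $\ell+1$. Almost surely it is continuous and nowhere zero on $[-M,M]^W$. For such a $G$, Fubini's theorem gives
$$\mathbb E_\alpha\operatorname{Leb}\{s\in[-M,M]^W:|\langle\alpha,G(s)\rangle|\le\epsilon\}=\mathcal O(\epsilon).$$
By Fatou's lemma, for almost every $\alpha$ this measure is $\mathcal O(\epsilon)$ along some sequence $\epsilon\to0$. This replaces (12).

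Condition on all weights except $a^{\ell+1}$ and the other columns of $A^{\ell+1}$. Two distinct points $x_0,x_1$ on a level set of $w_v$ have the same value of $z_v$. By injectivity, they differ in another coordinate of $z^\ell$. Hence $(w^{\ell+1}(x_0),w^{\ell+1}(x_1))$ has a bounded density, uniformly over compact families of such pairs. The net argument for (G3) in Theorem 3 now applies with $t=1$, along the chosen sequence of $\epsilon$.

The network is therefore almost surely nondegenerate, and the risk bound follows from Theorem 1. ∎
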